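\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}_n}
\newcommand{\ta}{\tilde a}

\begin{document}

\title{Inactive Restrictions and the Limits of\\ Bayesian Comparison of Moment Condition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To compare moment condition models by Bayesian exponentially tilted empirical likelihood, Chib, Shin and Simoni embed them in a grand model and switch off each unused restriction by giving it a free mean. Such inactive restrictions do not change the set of distributions that a model allows. We determine what they do to inference. For correctly specified models with up to $K=n^{1-\delta}$ inactive restrictions, the posterior is displaced by an explicit vector of order $K/n$. Outside degenerate cases, the Bernstein--von Mises theorem holds if and only if $K=o(\sqrt n)$. Moment selection has a sharp threshold at an explicit multiple of $\sqrt{n\log n}$ invalid restrictions. Below it the marginal likelihood finds the valid restrictions, and above it the marginal likelihood discards some of them with probability tending to one. For misspecified models, one inactive restriction can reverse a comparison. We characterize the possible limits of the marginal likelihoods across all menus of candidates. Every assignment of rankings to menus occurs, whatever the order of the Kullback--Leibler distances from the truth to the models. A criterion that omits the inactive restrictions does not depend on the menu and is consistent over the whole range of $K$.
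\end{abstract}

\section{Introduction}

This paper asks how far marginal likelihoods can be trusted to choose among moment condition models. Such a model states only that $\E[g(X,\theta)]=0$ for a known function $g$ and some parameter $\theta$. In instrumental variable regression, for example, each instrument $z$ supplies a restriction $\E[(y-x\theta)z]=0$, and each choice of instruments is a different model. A researcher with many candidate instruments wants to keep the valid ones and discard the rest.

Empirical likelihood (Owen, 2001) provides a likelihood for these models, and Lazar (2003) studied its Bayesian use. Schennach (2005, 2007) derived the exponentially tilted empirical likelihood (ETEL) from a nonparametric prior and studied it under misspecification. Chib, Shin and Simoni (2018), henceforth CSS, built a theory of model comparison on it. They collect the restrictions of all candidates in a \emph{grand model}. A restriction that a candidate does not use is made \emph{inactive}: its mean becomes a nuisance parameter and is integrated out. For a fixed grand model, CSS give Bernstein--von Mises (BvM) theorems. They also show that the marginal likelihood selects the largest set of valid restrictions or, when every model is false, minimizes a Kullback--Leibler (KL) criterion. Chib, Shin and Simoni (2026) use the same construction to test endogeneity. Their 2022 paper lets the number of active restrictions grow, at a rate below $n^{1/6}$. Free means also appear in frequentist moment selection (Liao, 2013; Chang, Shi and Zhang, 2023).

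An inactive restriction excludes no distribution with the required moments, so the construction looks harmless. Yet each new candidate adds inactive restrictions to all its rivals. We show that this has two consequences, and we describe both exactly.

The first concerns correctly specified models. Integrating out an inactive restriction amounts to counting one observation twice, and the observation is chosen according to its leverage (Lemma \ref{lem:dup}). Theorem \ref{thm:exp} gives the cumulative effect of $K\le n^{1-\delta}$ such restrictions, for nonlinear moment functions and under primitive conditions. It implies that the BvM theorem breaks down at $K\asymp\sqrt n$ (Theorem \ref{thm:bvm}). It also implies that a search over all subsets of restrictions, of which a fixed number are valid, passes from success to failure at an explicit multiple of $\sqrt{n\log n}$ (Theorem \ref{thm:sel}).

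The second consequence concerns misspecified models and needs no growing dimension. The KL criterion of CSS depends on which other models are being compared. We show that this dependence is restricted by monotonicity and by nothing else (Theorem \ref{thm:menu}). Pairwise comparisons can cycle, a losing candidate can decide the winner, and the model farthest from the truth can win every comparison that it enters.

The first effect is an incidental parameter bias in the sense of Neyman and Scott (1948); see Cox and Reid (1987) and Sartori (2003) for parametric analogues. The Laplace approximations of Shun and McCullagh (1995) and Tang and Reid (2021) require a dimension below $\sqrt n$, so they stop before the effect appears. We use a leave-one-out argument instead. That idea comes from the cavity method (Talagrand, 2011), and S\'aenz and Sur (2026) apply it to posterior marginals in generalized linear models. Here it has to accommodate hard moment constraints and a random $K$-dimensional Jacobian.

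The second effect also has relatives. Zwiernik and Smith (2012) show that routine parametric Bayesian selection can depend on irrelevant alternatives. Hall and Pelletier (2011) discuss the role of weighting matrices in comparisons of misspecified moment models. McAlinn and Takanashi (2026) note that generalized marginal likelihoods depend on normalization. Our effect arises with a fixed normalization and changes Bayes factors exponentially in $n$. Corollary \ref{cor:rank} is modelled on the theorem of Saari (1989) for voting rules, and its proof borrows the secret sharing scheme of Ito, Saito and Nishizeki (1989).

Section \ref{s:set} describes the setting and the posterior distribution. Section \ref{s:sel} treats model selection. Section \ref{s:iv} computes the thresholds in an instrumental variable regression, and Section \ref{s:con} concludes. All proofs are in the Appendix.

\section{Setting}\label{s:set}

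Let $x_1,\dots,x_n$ be a random sample from $P$, and let $\E$ denote expectation under $P$. The grand model has a moment function $G(x,\theta)\in\R^d$, with $\theta\in\Theta\subset\R^p$. For a set $A\subseteq\{1,\dots,d\}$ of active restrictions, model $M_A$ states that
\[
\E[G(X,\theta)]=V,\qquad V_j=0\ \text{ for } j\in A,\qquad V_j\ \text{ free for } j\notin A .
\]
We write $G=(g',h')'$ and $V=(\mu',v')'$. The block $g$ has a fixed number $q$ of coordinates, all valid. The block $h$ has $K=K_n$ coordinates, so $d=q+K$. In this section $h$ is inactive, and its coordinates may be valid or invalid.

\subsection{Prior-posterior analysis}

Suppose that $V$ is interior to the convex hull of the $G(x_i,\theta)$. Then there are unique probabilities $p_i\propto\exp\{\lambda'G(x_i,\theta)\}$ with $\sum_ip_iG(x_i,\theta)=V$. The ETEL, multiplied by the constant $n^n$, is
\[
\ell_n(\theta,V)=\prod_{i=1}^n np_i .
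\]
For other $V$ we set $\ell_n=0$. As in the default prior of CSS, $\theta$ has a density $\pi$ and the free means are independent with a common density $\pi_0$. The marginal likelihood of $M_A$ is
\[
m(A)=\int\ell_n(\theta,V)\,\pi(\theta)\,d\theta\prod_{j\notin A}\pi_0(V_j)\,dV_j ,\qquad V_A=0,
\]
and the posterior is the normalized integrand. The following exact identity shows why the integration over free means matters. Put $a=(1,G')'$.

\begin{lem}[Duplication]\label{lem:dup}
Fix $\theta$, make all $d$ restrictions inactive, and give $V$ a flat prior. Suppose that the vectors $a_i=a(x_i,\theta)$ span $\R^{d+1}$. Then the posterior of $\lambda$ is a mixture, over subsets $I$ of $d+1$ observations, of the densities proportional to $\prod_{i=1}^np_i\prod_{i\in I}p_i$. The posterior mean of $V$ is
\[
\frac{1}{n+d+1}\sum_{i=1}^n(1+\bar\kappa_i)\,G(x_i,\theta),
\]
where $\bar\kappa_i$ is the probability that $i\in I$. It equals the posterior mean of the leverage $p_ia_i'(\sum_jp_ja_ja_j')^{-1}a_i$.
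\end{lem}

Each free mean thus adds one duplicate to the sample. The duplicates favor observations of high leverage, so they need not be representative of $P$.

\paragraph{Notation.} A function written without its argument $\theta$ is evaluated at the true value $\theta_*$, unless stated otherwise. Bars and $\Pn$ denote sample means. Let $\Delta=\E[gg']$, $\Gamma=\E[\partial g/\partial\theta']$ and $\Sigma(\theta)=\operatorname{Var}G(X,\theta)$. A subscript $A$ selects the rows in $A$, and for $\Delta$ also the columns. Put $\Omega_A=\Gamma_A'\Delta_A^{-1}\Gamma_A$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_H^2=x'Hx$, and $\|\cdot\|_{L^k}$ for the norm of $L^k(P)$.

\subsection{Asymptotic properties: many inactive restrictions}

The law of $h$ may change with $n$. The law of $g(X,\cdot)$ and all the constants below do not.

\begin{assum}\label{a:id}
$\Theta$ is compact and convex, $\theta_*$ is an interior point, and $\E[g(X,\theta_*)]=0$. There is a set $A_0\subseteq\{1,\dots,q\}$ such that $\theta_*$ is the only zero of $\E[g_{A_0}(X,\theta)]$ and $\Gamma_{A_0}$ has rank $p$.
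\end{assum}

\begin{assum}\label{a:mom}
(a) $1\le K\le n^{1-\delta}$ for some $\delta>0$.
(b) The smallest eigenvalue of $\Sigma(\theta_*)$ is bounded away from zero, and $\max_j\E[G_j^2]$ is bounded.
(c) $G$ is twice continuously differentiable in $\theta$. For each $k\ge1$ there is $C_k$ such that, for all $b\in\R^{d+1}$ and every partial derivative $\partial$ of order zero, one or two,
\[
\Big\|\sup_{\theta\in\Theta}|b'\partial a(X,\theta)|\Big\|_{L^k}\le C_k\|b'a(X,\theta_*)\|_{L^2}.
\]
\end{assum}

\begin{assum}\label{a:prior}
The density $\pi$ is continuous and positive at $\theta_*$. The density $\pi_0$ is positive, and $\log\pi_0$ has bounded first and second derivatives.
\end{assum}

Assumption \ref{a:mom} requires neither exponential moments nor independent coordinates, and it lets the largest eigenvalue of $\Sigma$ grow with $K$. Assumption \ref{a:prior} covers Student-$t$ priors. We make no assumption about the behavior of the ETEL itself.

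Let $\psi=(\theta,\mu)$ and $\psi_*=(\theta_*,0)$. Integrating out the means of $h$ gives
\[
L(\psi)=\int\ell_n(\theta,\mu,v)\prod_{l=1}^K\pi_0(v_l)\,dv .
\]
Let $\mathcal H=(G-\E G)'\Sigma^{-1}(G-\E G)$ be the population leverage. The effect of $h$ is carried by two vectors, each of size $O(K)$:
\begin{align}
\alpha_n&=\nabla_\theta\Big[\tfrac12\log\det\Sigma(\theta)+\sum_{l=1}^K\log\pi_0\big(\E h_l(X,\theta)\big)\Big]_{\theta=\theta_*},\label{eq:alpha}\\
\beta_n&=\E[g\mathcal H]+\sum_{l=1}^K(\log\pi_0)'(\E h_l)\,\E[gh_l].\label{eq:beta}
\end{align}
Define
\[
\Q(\psi)=-\frac n2\Big\|\bar g+\frac{\beta_n}{n}+\Gamma(\theta-\theta_*)-\mu\Big\|^2_{\Delta^{-1}}+\alpha_n'(\theta-\theta_*).
\]

\begin{thm}[Expansion of the integrated ETEL]\label{thm:exp}
Let Assumptions \ref{a:id}--\ref{a:prior} hold and let $\epsilon>0$ be sufficiently small. With probability tending to one, for all $\psi$ with $\|\psi-\psi_*\|\le n^{2\epsilon}\sqrt{K/n}$,
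\[
\Big|\log\frac{L(\psi)}{L(\psi_*)}-\Q(\psi)+\Q(\psi_*)\Big|\le n^{-\delta/4}\Big(1+\frac{K^2}{n}+n\|\psi-\psi_*\|^2\Big).
\]
\end{thm}

With $\alpha_n=\beta_n=0$, $\Q$ is the usual quadratic approximation. The inactive restrictions shift the sample moment by $\beta_n/n$ and tilt the prior by $\exp(\alpha_n'\theta)$. To state the consequence for the posterior, let $A_0\subseteq A\subseteq\{1,\dots,q\}$ and put
\[
\hat\theta_A=\theta_*-\Omega_A^{-1}\Gamma_A'\Delta_A^{-1}\bar g_A,\qquad
b_{n,A}=\Omega_A^{-1}\big(\alpha_n-\Gamma_A'\Delta_A^{-1}\beta_{n,A}\big).
\]
Here $\hat\theta_A$ is the linear approximation to any efficient estimator based on $g_A$.

\begin{thm}[Bernstein--von Mises threshold]\label{thm:bvm}
Under Assumptions \ref{a:id}--\ref{a:prior}, the posterior of $\theta$ in $M_A$ has the following properties.
\begin{enumerate}
\item[(i)] For every $t_n\to\infty$, the ball with center $\hat\theta_A+b_{n,A}/n$ and radius $t_n(n^{-1/2}+n^{-\delta/8}K/n)$ has posterior mass tending to one in probability.
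\item[(ii)] If $K=O(\sqrt n\,\log n)$, the total variation distance from the posterior to $\mathcal N\big(\hat\theta_A+b_{n,A}/n,\ (n\Omega_A)^{-1}\big)$ tends to zero in probability.
\item[(iii)] Suppose that $\liminf\|b_{n,A}\|/K>0$. The total variation distance from the posterior to $\mathcal N\big(\hat\theta_A,(n\Omega_A)^{-1}\big)$ tends to zero in probability if and only if $K=o(\sqrt n)$.
\end{enumerate}
\end{thm}

Suppose that $K/\sqrt n\to\infty$ and that a coordinate of $b_{n,A}$ has exact order $K$. By (i), equal-tailed credible intervals for that coordinate have coverage tending to zero, although the model is correct.

\begin{example}[A mean]
Let $X_0$ be bounded with mean zero and variance one, and let $z_1,\dots,z_K$ be independent standard normals, independent of $X_0$. Take $g=X_0-\theta$ and $h_l=z_lX_0$. Then $\alpha_n=0$ and $b_{n,A}=\beta_n=(K+1)\E X_0^3$. The posterior of the mean is displaced by about $K/n$ times the skewness, for every choice of $\pi_0$ in Assumption \ref{a:prior}.
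\end{example}

\section{Bayesian Model Selection}\label{s:sel}

\subsection{Selecting the valid restrictions}

Suppose now that the restrictions in $A_0$ are maintained and all the others are in doubt. The set of valid restrictions is $A_*=\{1,\dots,q\}\neq A_0$, and it is unknown. Let $\hat A$ maximize $m(A)$ over all $A$ with $A_0\subseteq A\subseteq\{1,\dots,d\}$. The next assumption makes the restrictions in $h$ detectably false.

\begin{assum}\label{a:sep}
For some $\delta'>0$, $\min_l|\E h_l(X,\theta_*)|\ge n^{\delta'}\sqrt{K/n}$.
\end{assum}

The sequences $\alpha_n/K$ and $\beta_n/K$ are bounded. Passing to a subsequence if necessary, let them converge to $\alpha$ and $\beta$. Define
\[
R(A)=\min_{\tau\in\R^p}\Big\{\|\beta_A+\Gamma_A\tau\|^2_{\Delta_A^{-1}}-2\alpha'\tau\Big\},\qquad
\Lambda=\max_{A_0\subseteq A\subsetneq A_*}\frac{R(A_*)-R(A)}{q-|A|}.
\]
The difference $R(A_*)-R(A_0)$ is a nonnegative quadratic form in $(\alpha,\beta)$. It is positive when $\alpha=0$, $\beta_{A_0}=0$ and $\beta\ne0$. Hence $\Lambda>0$ outside a proper linear subspace of values of $(\alpha,\beta)$.

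\begin{thm}[Selection threshold]\label{thm:sel}
Let Assumptions \ref{a:id}--\ref{a:sep} hold. Then $P(\hat A\subseteq A_*)\to1$, and for $A_0\subseteq A\subseteq A_*$,
\begin{equation}\label{eq:bf}
2\log\frac{m(A_*)}{m(A)}=(q-|A|)\log n-\frac{K^2}{n}\{R(A_*)-R(A)\}+o_p\Big(\log n+\frac{K^2}n\Big).
\end{equation}
If $\Lambda>0$, then
\[
P(\hat A=A_*)\to
\begin{cases}
1&\text{if }\ \limsup K/\sqrt{n\log n}<\Lambda^{-1/2},\\
0&\text{if }\ \liminf K/\sqrt{n\log n}>\Lambda^{-1/2}.
\end{cases}
\]
\end{thm}

The invalid restrictions are always rejected. They nevertheless remain in the grand model, where they make valid restrictions look false. There is also an intermediate range, $\sqrt n\ll K\ll\sqrt{n\log n}$, in which the right model is selected but its posterior generically misses $\theta_*$ by many standard deviations.

\subsection{Comparing misspecified models}

We now fix the dimension. Consider $J$ models, where model $j$ states that $\E[g^j(X)]=0$ for a vector function $g^j$. Unknown parameters play no part in what follows, so we omit them. A \emph{menu} is a nonempty set $\M\subseteq\{1,\dots,J\}$ of models to be compared. Its grand model is $G=(g^k)_{k\in\M}$. Let $m_\M(j)$ be the marginal likelihood of $j\in\M$, with all the other blocks inactive. With $dQ_\lambda/dP\propto e^{\lambda'G}$, define
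\[
D_\M(j)=\inf\{\KL(P\|Q_\lambda):\E^{Q_\lambda}[g^j]=0\},\qquad
\underline D(j)=\inf\{\KL(P\|Q):\E^{Q}[g^j]=0\}.
\]
The first quantity is the selection criterion in Theorem 3.2 of CSS. The second is the KL distance from $P$ to model $j$.

\begin{lem}\label{lem:rate}
Suppose that $\{\lambda:\E e^{\lambda'G}<\infty\}$ is open, $\operatorname{Var}G$ is nonsingular, $D_\M(j)<\infty$ and $\pi_0>0$. Then $n^{-1}\log m_\M(j)\to-D_\M(j)$ almost surely.
\end{lem}

\begin{example}[A losing candidate decides the winner]
Let $(X_1,X_2)\sim\mathcal N(0,I_2)$, and consider three false models:
\[
1:\ \E X_1=1,\qquad 2:\ \E X_2=1.2,\qquad 3:\ \E X_2^2=1/4 .
\]
On the menu $\{1,2\}$ the tilted laws are normal with identity covariance. The criteria are $0.5$ and $0.72$, so model 1 wins. On the menu $\{1,2,3\}$ the tilts can also change the variance of $X_2$. The criteria become $0.5$, $\frac12\log2.44\approx0.446$ and $\frac12(3-\log4)\approx0.807$. Model 3 comes last, and model 2 now wins.
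\end{example}

A larger menu gives a larger family of tilts. Therefore
\begin{equation}\label{eq:mono}
\underline D(j)\le D_{\M'}(j)\le D_\M(j)\qquad\text{whenever } j\in\M\subseteq\M'.
\end{equation}
Up to arbitrarily small errors, there is no other constraint.

\begin{thm}[All possible limits]\label{thm:menu}
Let positive numbers satisfy $\underline s(j)\le s_{\M'}(j)\le s_\M(j)$ whenever $j\in\M\subseteq\M'$, and let $\varepsilon>0$. There are a distribution $P$ on a finite set and $J$ misspecified models, satisfying the conditions of Lemma \ref{lem:rate} on every menu, such that
\[
|\underline D(j)-\underline s(j)|<\varepsilon\quad\text{and}\quad|D_\M(j)-s_\M(j)|<\varepsilon\qquad\text{for all }\M\text{ and all } j\in\M .
\]
\end{thm}

\begin{cor}\label{cor:rank}
Choose a strict ranking of each menu, with no relation between the choices. Choose one further strict ranking of all $J$ models. There are a finitely supported $P$ and $J$ misspecified models with two properties. Almost surely, for all large $n$, the marginal likelihoods rank every menu as chosen. The distances $\underline D(j)$ follow the further ranking.
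\end{cor}

These results do not contradict Theorem 3.2 of CSS. They show that its criterion cannot be read as a distance between the truth and a model.

\subsection{Comparison without inactive restrictions}

Let $\ell_n^A(\theta)$ be the ETEL computed from the active restrictions alone, and put
\[
\tilde m(A)=n^{|A|/2}\int\ell_n^A(\theta)\pi(\theta)\,d\theta .
\]
This is an integrated version of the moment selection criteria of Andrews (1999) and Hong, Preston and Shum (2003). It keeps the reward of $\frac12\log n$ per restriction that appears in \eqref{eq:bf}. By construction it does not depend on the menu.

\begin{cor}\label{cor:fix}
Under Assumptions \ref{a:id}--\ref{a:sep}, the maximizer of $\tilde m(A)$ over all $A\supseteq A_0$ equals $A_*$ with probability tending to one.
\end{cor}

The failure in Theorem \ref{thm:sel} is therefore due to the grand model. The data contain enough information to identify $A_*$ throughout the range $K\le n^{1-\delta}$.

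\section{Application: IV Regression}\label{s:iv}

Let $y=x\theta_*+e$ and $x=\omega(z_1+z_2)+u$, with $\omega\ne0$. The errors $(e,u)$ are jointly normal with mean zero, unit variances and correlation $\varrho\ne0$. The variables $z_1,\dots,z_{K+2}$ are independent standard normals, independent of the errors. The researcher observes the valid instruments $z_1,z_2$ and the invalid instruments $z_{l+2}+e$, $l\le K$. Each moment function is an instrument multiplied by $y-x\theta$. Only $z_1$ is known to be valid, so $A_0=\{1\}$.

Here $\Delta=I_2$, $\Gamma=-\omega(1,1)'$, $\operatorname{Cov}(g,h)=0$ and $\operatorname{Var}h=I_K+2\mathbf 1\mathbf 1'$. Write $b=(b_0,b_g',b_h')'$. Then
\[
\|b'\partial_\theta a\|_{L^2}^2\le C\{\|b_g\|^2+\|b_h\|^2+(\mathbf 1'b_h)^2\}\le C\operatorname{Var}(b'a).
\]
All $L^k$ norms of a quadratic polynomial in Gaussian variables are equivalent, with constants free of the dimension. So Assumptions \ref{a:mom} and \ref{a:sep} hold for any $K\le n^{1-\delta}$.

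Changing the sign of $(z_1,z_2)$ shows that $\beta_n=0$. Also $\operatorname{Cov}(\partial_\theta h,h)=-\varrho\operatorname{Var}h$ and $\E h_l(X,\theta)=1-\varrho(\theta-\theta_*)$. As $K\to\infty$, \eqref{eq:alpha} gives
\[
\alpha=-\varrho\{1+(\log\pi_0)'(1)\}.
\]
For the default prior $t_{2.5}(0,5^2)$ of CSS, $\alpha\approx-0.945\varrho$. In the true model the posterior is displaced by about $\alpha K/(2\omega^2n)$, in the direction opposite to the least squares bias. Since $R(A)=-\alpha^2/(|A|\omega^2)$, we have $\Lambda=\alpha^2/(2\omega^2)$. The threshold beyond which the valid instrument $z_2$ is discarded is
\[
K=\sqrt2\,|\omega/\alpha|\,\sqrt{n\log n}.
\]
To indicate its scale, this asymptotic expression is about $53$ when $n=2000$, $\omega=0.2$ and $\varrho=0.7$.

\section{Conclusion}\label{s:con}

The grand model is asymptotically harmless when the model of interest is correct and there are $o(\sqrt n)$ inactive restrictions. Beyond that point it generically biases the posterior, and at the scale $\sqrt{n\log n}$ it leads to the rejection of valid restrictions. When all models are false, it allows the ranking to depend arbitrarily on the menu. Dropping the inactive restrictions and rewarding the active ones directly avoids both problems. Our growing-dimension results keep the size $q$ of the valid block fixed and assume moments of all orders. They do not cover a growing $q$, or $K$ proportional to $n$.

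\appendix
\section*{Appendix}
\section{Proofs for Section \ref{s:set}}

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. Put
\[
B=n^\epsilon,\quad \gamma=\sqrt{K/n},\quad r=B^2\gamma,\quad \rho=B^5K,\quad N=\{\psi:\|\psi-\psi_*\|\le r\}.
\]
We write $O^*(x)$ for a quantity bounded in norm by $B^Cx$, with an exponent $C$ that does not depend on $\epsilon$. Only finitely many such exponents occur. We choose $\epsilon$ so small that $B^C\gamma\le n^{-\delta/4}$ for all of them.

\emph{Standardization.} Let $z=(1,g')'$. Let $\Xi$ and $S$ be the coefficient matrix and the residual covariance in the population regression of $h$ on $z$ at $\theta_*$. Then $S\succeq cI$. With $\partial_k=\partial/\partial\theta_k$, define
\[
h^\circ(x,\theta)=S^{-1/2}\{h(x,\theta)-\Xi z(x,\theta)\},\qquad
T(\theta)=I-\sum_k(\theta_k-\theta_{*k})\,\E[\partial_kh^\circ\,h^{\circ\prime}],
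\]
and put $f(x,\theta)=T(\theta)h^\circ(x,\theta)$ and $\ta=(z',f')'$. At $\theta_*$,
\begin{equation}\label{eq:white}
\E[\ta\ta']=W_*:=\operatorname{diag}(1,\Delta,I_K),\qquad \E[\partial_kf\,f']=0 .
\end{equation}
By Assumption \ref{a:mom}(c), the matrices $\E[\partial_kh^\circ h^{\circ\prime}]$ have bounded norm, and for derivatives of order at most two,
\begin{equation}\label{eq:lin}
\big\|\sup_\theta|b'\partial\ta(X,\theta)|\big\|_{L^k}\le C_k'\|b\| .
\end{equation}
We work on the event $\mathcal E_n$ of Lemma \ref{lem:event}.

\emph{Change of variables.} In what follows, a subscript $i$ or $j$ on $z,f,\ta,g,h$ means evaluation at that observation and at $\theta$. Give observation $j$ a multiplicity $c_j$. All multiplicities equal one, except that in the leave-one-out argument a single $c_i=s$ ranges over $[0,1]$. For $\psi\in N$ and $\eta\in\R^K$, put $u_j=z_j'\lambda+f_j'\eta$ and $w_j=e^{u_j}$, where $\lambda\in\R^{q+1}$ solves
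\begin{equation}\label{eq:con}
n^{-1}\textstyle\sum_jc_jw_jz_j=(1,\mu')'.
\end{equation}
Let $\phi(u)=e^u-1-u$, and define
\[
\Phi=\sum_jc_j\phi(u_j),\qquad v=\frac1n\sum_jc_jw_jh_j,\qquad W=\frac1n\sum_jc_jw_j\ta_j\ta_j'.
\]
Let $W_0$ be the block of $W$ that corresponds to $z$, and put
\[
F=\frac{\det S^{1/2}}{\det T(\theta)}\;e^{-\Phi}\;\frac{\det W}{\det W_0}\;\prod_l\pi_0(v_l).
\]
With unit multiplicities, Lemma \ref{lem:rep} shows that $L(\psi)=\int F\,d\eta$. Let $\Pi_\psi$ be the law with density $F/L(\psi)$. Call $\eta$ \emph{regular for $i$} if $|f_i'\eta|$ and all $|\partial_kf_i'\eta|$ are at most $B^4\gamma$. Let $\mathcal G_\psi$ be the set of $\eta$ that satisfy $\Phi\le\rho$ and are regular for every $i$.

\subsection{Proof of Lemma \ref{lem:dup}}

The map $\lambda\mapsto V$ is a diffeomorphism onto the interior of the convex hull. By the Cauchy--Binet formula, its Jacobian is
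\[
\det\Big(\sum_ip_ia_ia_i'\Big)=\sum_{|I|=d+1}\det\big[(a_i)_{i\in I}\big]^2\prod_{i\in I}p_i .
\]
This gives the mixture. Differentiating the logarithm of the identity in $\log p_i$ shows that, given $\lambda$, the probability that $i\in I$ is the stated leverage.

Each component is log-concave and has a unique mode, so it decays exponentially. Its score is $\sum_i(1+1_{i\in I})G(x_i,\theta)-(n+d+1)V$, which is bounded and hence has mean zero. This is the identity of Diaconis and Ylvisaker (1979). Averaging over $I$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:exp}}

Let $D=C_1+2$, with $C_1$ as in Lemma \ref{lem:score}. Take a deterministic $n^{-3D}$-net of $N$ that contains $\psi_*$ and has polynomial cardinality. By Lemma \ref{lem:loo} and Markov's inequality, with probability tending to one, $\Pi_\psi(\mathcal G_\psi^c)\le n^{-2D}$ at every net point.

Let $\psi_1,\psi_2$ be net points at distance at most $n^{-D}$, and let $\eta\in\mathcal G_{\psi_1}$. By Lemma \ref{lem:score}(a) and continuity, the hypotheses of Lemma \ref{lem:score}(b) hold along the segment between them. Integrating that derivative along the segment, and then integrating over $\mathcal G_{\psi_1}$, gives
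\[
\log\frac{L(\psi_2)}{L(\psi_1)}\ge\Q(\psi_2)-\Q(\psi_1)-B^C\gamma\big(n\|\psi_1-\psi_*\|+\sqrt n+K\big)\|\psi_2-\psi_1\|-2n^{-2D}.
\]
Exchanging the two points gives the matching upper bound.

For $\psi\in N$, divide the segment from $\psi_*$ to $\psi$ into $\lceil n^D\rceil$ equal pieces and move the endpoints of the pieces to the net. The resulting chain starts at $\psi_*$, has length $\|\psi-\psi_*\|+O(n^{-2D})$, and ends at a point $\tilde\psi$ within $n^{-3D}$ of $\psi$. The tail bound of Lemma \ref{lem:rep}(c) holds at both $\psi$ and $\tilde\psi$. With Lemma \ref{lem:score}(a), it gives $|\log L(\psi)-\log L(\tilde\psi)|\le n^{-D}$. Summing along the chain, the total error is
\[
O^*\Big(\gamma\big(n\|\psi-\psi_*\|+\sqrt n+K\big)\|\psi-\psi_*\|\Big)+O(n^{-D})
=O^*\Big(\gamma\big(1+K^2/n+n\|\psi-\psi_*\|^2\big)\Big).
\]
The choice of $\epsilon$ gives the stated bound.\qed

\subsection{Proof of Theorem \ref{thm:bvm}}

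The quantity $-n^{-1}\log\ell_n$ is the KL divergence from the uniform weights to $(p_i)$. Pinsker's inequality and Lemma \ref{lem:event}(a) therefore give, for all $\theta$ and $V$,
\begin{equation}\label{eq:pinsker}
\ell_n(\theta,V)\le\exp\{-n\|V-\bar G(\theta)\|_\infty^2/(2B^2)\}.
\end{equation}
Assumption \ref{a:id} implies $\|\E g_{A_0}(X,\theta)\|\ge c\|\theta-\theta_*\|$ on $\Theta$. Since $\E g(X,\theta)$ is Lipschitz and $\mu_{A_0}=0$, it follows that $\|\mu-\E g(X,\theta)\|_\infty\ge c\|\psi-\psi_*\|$. The sampling error $Bn^{-1/2}$ is $o(r)$. So the complement of $N$ contributes at most $\exp(-cB^2K)$ to $m(A)$.

On $N\cap\{\mu_A=0\}$, use the $p+q-|A|$ free coordinates $x$ of $\sqrt n(\psi-\psi_*)$. There
\[
\Q=\Q^A-\tfrac12\|x-x_A\|^2_{H_A},
\]
where $H_A$ is fixed and positive definite, $\Q^A$ is the maximum, and $\|x_A\|=O_p(1+K/\sqrt n)=o_p(\sqrt n\,r)$. The error in Theorem \ref{thm:exp} is at most $e_n+2n^{-\delta/4}\|x-x_A\|^2$, where $e_n=O_p\{n^{-\delta/4}(1+K^2/n)\}$. The prior density on $N$ is a positive constant times $1+o(1)$. Gaussian integration gives
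\begin{equation}\label{eq:ml}
\log m(A)=\log L(\psi_*)-\Q(\psi_*)+\Q^A-\tfrac12(p+q-|A|)\log n+O_p(1+e_n).
\end{equation}
To justify ignoring the complement of $N$, note that $\Q^A\ge\Q(\psi_*)$. By Lemma \ref{lem:rep}(c), the right side of \eqref{eq:ml} is then at least $-CK\log n$ with probability tending to one, and $K\log n=o(B^2K)$.

Maximizing $\Q$ over the free coordinates of $\mu$ leaves
\begin{equation}\label{eq:prof}
-\tfrac12\big\|\sqrt n\,\bar g_A+\beta_{n,A}/\sqrt n+\Gamma_A\tau\big\|^2_{\Delta_A^{-1}}+\alpha_n'\tau/\sqrt n,\qquad\tau=\sqrt n(\theta-\theta_*).
\end{equation}
Hence the law of $\theta$ under $x\sim\mathcal N(x_A,H_A^{-1})$ is the normal law in (ii). The posterior mass of $N\cap\{\|x-x_A\|>t\}$ is at most $C\exp(2e_n-ct^2)$, which proves (i). Under the condition in (ii), $e_n=o_p(1)$, and dominated convergence for the density of $x-x_A$ proves (ii).

Sufficiency in (iii) follows from (ii) and $b_{n,A}=O(K)$. For necessity, take a subsequence along which $K/\sqrt n$ has a limit in $(0,\infty]$. Apply (ii) if the limit is finite, and (i) with slowly growing $t_n$ if it is infinite.\qed

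\subsection{Technical lemmas}

\begin{lem}\label{lem:event}
There are $c_0>0$ and events $\mathcal E_n$, with $P(\mathcal E_n)\to1$, on which the following hold.
\begin{enumerate}
\item[(a)] For all observations and all $\theta\in\Theta$, the coordinates of $G$, $\ta$ and their first two derivatives are bounded by $B$. Also $n\|\bar g\|^2\le\log n$.
\item[(b)] For all $\theta\in\Theta$, every product of at most three coordinates of $G$, $\ta$ and their first derivatives has sample mean within $Bn^{-1/2}$ of its expectation.
\item[(c)] If $\|\theta-\theta_*\|\le r$ and $\partial,\tilde\partial$ have order at most one, then $\Pn[\partial\ta\,\tilde\partial\ta'](\theta)=\E[\partial\ta\,\tilde\partial\ta'](\theta_*)+O^*(\gamma)$ in operator norm.
\item[(d)] If $\|\theta-\theta_*\|\le r$ and $|I|\le c_0n$, then $n^{-1}\sum_{j\notin I}\ta_j\ta_j'$ has smallest eigenvalue at least $c_0$.
\end{enumerate}
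\end{lem}

\begin{proof}
Part (a) follows from Markov's inequality with a high moment and a union bound. For (b), apply Rosenthal's inequality to the polynomially many products on a polynomially fine net of $\Theta$. Extend to all $\theta$ by (a), noting that the expectations are uniformly Lipschitz.

For (c), truncate the vectors at norm $B\sqrt{d+1}$. This changes the expectation by less than any power of $n$. By \eqref{eq:lin}, each truncated summand has norm and matrix variance at most $CB^2K$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability of a deviation $t\le1$ by $2(d+1)\exp\{-cnt^2/(B^2K)\}$. Take $t=B^2\gamma$ and use a net again. The expectation is Lipschitz in $\theta$ in operator norm by \eqref{eq:lin}.

For (d) we use the small-ball argument of Koltchinskii and Mendelson (2015). By \eqref{eq:white}, \eqref{eq:lin} and the Paley--Zygmund inequality, $P(|b'\ta|\ge c_1)\ge3c_1$ for some $c_1>0$ and all unit vectors $b$. These sets form a class of Vapnik--Chervonenkis dimension $O(K)=o(n)$. So with probability tending to one, each contains at least $2c_1n$ observations. This proves (d) at $\theta_*$. By (c), changing $\theta$ by at most $r$ changes the matrix with rows $\ta_j'$ by $O(r\sqrt n)=o(\sqrt n)$ in operator norm.
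\end{proof}

\begin{lem}\label{lem:rep}
Let $\psi\in N$ and $\zeta=\mu-\bar g(\theta)$, so that $\|\zeta\|\le Cr$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:con} has a unique solution for every $\eta$, and it is continuously differentiable in $(\psi,\eta,s)$. If $\|\eta\|\le1/n$, then $\Phi\le C(n\|\zeta\|^2+K)\le\rho$.
\item[(b)] If $\Phi\le3\rho$, then $W\succeq cI$ and $\|(\lambda,\eta)\|\le B^3\gamma$.
\item[(c)] With unit multiplicities,
\[
L(\psi)=\int F\,d\eta\ge\exp(-CK\log n-Cn\|\zeta\|^2),\qquad\Pi_\psi(\Phi>\rho)\le e^{-\rho/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The solution minimizes the convex function $n^{-1}\sum_jc_jw_j-\lambda'(1,\mu')'$. Let $\|\eta\|\le1/n$, so that $|f_j'\eta|\le\gamma$. The gradient at zero is $O(\|\zeta\|+\gamma)$. On any ball $\|\lambda\|\le Cr$ we have $\max_j|u_j|=o(1)$, so the Hessian is at least $c_0I/2$. A minimizer of norm $O(\|\zeta\|+\gamma)$ therefore exists, and $\Phi\le\sum_ju_j^2\le C(n\|\zeta\|^2+K)$.

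It follows that $\mu$ is interior to the convex hull of $\{g_j:c_j>0\}$. This condition does not involve $\eta$, and it gives existence for every $\eta$. The implicit function theorem gives differentiability.

(b) We have $\phi(u)\ge\min(u^2,1)/e$. Hence at most $3e\rho+1=o(n)$ indices have $|u_j|>1$ or $c_j\ne1$. Apply Lemma \ref{lem:event}(d) to the remaining indices. This gives $W\succeq(c_0/e)I$ and $c_0n\|(\lambda,\eta)\|^2\le3e\rho$.

(c) The $u_j$ are affine in $G(x_j,\theta)$, and $\sum_jw_j=n$. So $w_j/n$ are the ETEL weights at $(\theta,\mu,v)$, and $\ell_n=e^{-\Phi}$. The map $\eta\mapsto v$ is a bijection onto the set where $\ell_n>0$. Since $h=\Xi z+S^{1/2}T^{-1}f$, its derivative is $S^{1/2}T^{-1}$ times the Schur complement of $W_0$ in $W$. Thus $L=\int F\,d\eta$.

The ball $\|\eta\|\le1/n$ has volume at least $e^{-CK\log n}$. On it $|v_l|\le C$ and $\det W_0\le C$, so $F\ge e^{-CK-\Phi}$. This gives the lower bound. Finally, the prior of $v$ has mass one, so $\int_{\Phi>\rho}F\,d\eta\le e^{-\rho}$, while $L\ge\exp(-CB^4K)$.
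\end{proof}

Part (b) bounds each $|u_j|$ only by $O^*(K/\sqrt n)$, which is not small in the range of interest. The next lemma improves this to $O^*(\gamma)$ outside a set of negligible posterior mass.

\begin{lem}[Leave-one-out]\label{lem:loo}
For every $D>0$, $\sup_{\psi\in N}\E[1_{\mathcal E_n}\Pi_\psi(\mathcal G_\psi^c)]=O(n^{-D})$.
\end{lem}

\begin{proof}
Fix $\psi$, $\eta$ and $i$, and vary $c_i=s$. Suppose that $\Phi\le3\rho$ at the current value of $s$. Differentiating \eqref{eq:con} gives $\partial_s\lambda=-W_0^{-1}z_iw_i/n$. Hence $\partial_su_j=O^*(w_i/n)$ for every $j$. Put
\begin{equation}\label{eq:kappa}
\kappa_j=n^{-1}c_jw_j\ta_j'W^{-1}\ta_j\ge0,\qquad\textstyle\sum_j\kappa_j=d+1 .
\end{equation}
By \eqref{eq:con}, $\sum_jc_jw_j=n$ and $\sum_jc_j(w_j-1)z_j=O(nr)$. Therefore
\begin{align*}
\partial_s\Phi&=\phi(u_i)+\textstyle\sum_jc_j(w_j-1)z_j'\partial_s\lambda=\phi(u_i)+O^*(\gamma w_i),\\
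\partial_s\log\det W&=n^{-1}w_i\ta_i'W^{-1}\ta_i+\textstyle\sum_j\kappa_j\partial_su_j=O^*(\gamma^2w_i),\\
\partial_sv_l&=n^{-1}w_ih_{il}+n^{-1}\textstyle\sum_jc_jw_jh_{jl}\partial_su_j=O^*(w_i/n).
\end{align*}
The bound for $W$ also holds for $W_0$. Since $(\log\pi_0)'$ is bounded, both $\partial_s\Phi$ and $-\partial_s\log F$ are within $w_i/2$ of $\phi(u_i)$. Now $\phi(u)\ge e^u/2-1$ for all $u$, so
\begin{equation}\label{eq:oneside}
\partial_s\Phi\ge-1,\qquad\partial_s\log F\le1 .
\end{equation}
If $\eta$ is regular for $i$, then $u_i=o(1)$, and both derivatives are at most one in absolute value.

Use a superscript for the value of $s$, and let
\[
\mathcal R_i=\{\eta:\Phi^{(0)}\le2\rho,\ \|\eta\|\le B^3\gamma\}.
\]
Suppose that $\Phi^{(1)}\le\rho$. As $s$ decreases from one, \eqref{eq:oneside} and continuity keep $\Phi^{(s)}\le\rho+1$. Hence $\eta\in\mathcal R_i$ and $F^{(1)}\le eF^{(0)}$. Conversely, suppose that $\eta\in\mathcal R_i$ is regular for $i$. As $s$ increases from zero, $\Phi^{(s)}\le2\rho+1$, and so $F^{(1)}\ge F^{(0)}/e$.

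Let $\nu_i$ be the law with density proportional to $F^{(0)}1_{\mathcal R_i}$. It is well defined on $\mathcal E_n$ by Lemma \ref{lem:rep}(a). When it is undefined, take it to be the point mass at zero. Let $t_i$ be the $\nu_i$-probability that $\eta$ is not regular for $i$. The two comparisons give, on $\mathcal E_n$,
\[
\Pi_\psi(\Phi\le\rho,\ \eta\text{ not regular for }i)\le\min\Big\{1,\frac{e^2t_i}{1-t_i}\Big\}\le2e^2t_i .
\]
The measure $\nu_i$ does not depend on $x_i$, and it is supported on $\|\eta\|\le B^3\gamma$. Fubini's theorem, Markov's inequality and \eqref{eq:lin} give $\E t_i=O(B^{-k})$ for every $k$. Sum over $i$, take $k$ large, and add the tail bound of Lemma \ref{lem:rep}(c).
\end{proof}

\begin{lem}[Score]\label{lem:score}
Take unit multiplicities, $\psi\in N$, and $\eta$ with $\Phi\le3\rho$. Let a dot denote the derivative in $\psi$ along a unit direction $(\dot\theta,\dot\mu)$, with $\eta$ held fixed.
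\begin{enumerate}
\item[(a)] The derivatives of $\Phi$, $\log F$, $f_j'\eta$ and $\partial_kf_j'\eta$ are bounded by $n^{C_1}$, for a constant $C_1$.
\item[(b)] If in addition $|f_j'\eta|,|\partial_kf_j'\eta|\le2B^4\gamma$ for all $j$ and $k$, then
\[
(\log F)^{\textstyle\cdot}=\dot{\mathcal Q}_n+O^*\big(\gamma(n\|\psi-\psi_*\|+\sqrt n+K)\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\xi_j=\dot z_j'\lambda+\dot f_j'\eta$, so that $\dot u_j=z_j'\dot\lambda+\xi_j$. Equation \eqref{eq:con} says that $\sum_j(w_j-1)z_j=n(0,\zeta')'$. Direct differentiation gives
\begin{align}
W_0\dot\lambda&=(0,\dot\mu')'-n^{-1}\textstyle\sum_jw_j(\dot z_j+z_j\xi_j),\label{eq:d1}\\
\dot\Phi&=n(0,\zeta')\dot\lambda+\textstyle\sum_j(w_j-1)\xi_j,\label{eq:d2}\\
(\log\det W)^{\textstyle\cdot}&=\textstyle\sum_j\kappa_j\dot u_j+2\tr\big(W^{-1}n^{-1}\sum_jw_j\ta_j\dot{\ta}_j'\big),\label{eq:d3}\\
\dot v&=n^{-1}\textstyle\sum_jw_j(\dot h_j+h_j\dot u_j).\label{eq:d4}
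\end{align}
The analogue of \eqref{eq:d3} holds for $W_0$. Part (a) follows from these formulas, because $w_j\le n$, $\|W^{-1}\|\le C$, $\|T^{-1}\|\le2$, $\|(\lambda,\eta)\|\le1$, and all data coordinates are bounded by $B$.

Under the hypothesis of (b), the quantities $u_j$, $\xi_j$ and $w_j-1$ are $O^*(\gamma)$ uniformly in $j$. By Lemma \ref{lem:event}(c), $W=W_*+O^*(\gamma)$. Put $\sigma=\Delta^{-1}(\dot\mu-\Gamma\dot\theta)$. Then \eqref{eq:d1} gives
\[
\dot\lambda=(0,\sigma')'+O^*(\gamma),\qquad\dot u_j=g_j'\sigma+O^*(\gamma).
\]
We treat the factors of $F$ in turn.

\emph{The likelihood.} Substitute $w_j-1=u_j+O^*(\gamma^2)$ into \eqref{eq:con}. Since $\Pn[zf']\eta=O^*(\gamma^2)$, we get $\lambda=O^*(\|\zeta\|+\gamma^2)$. Also
\[
\textstyle\sum_j(w_j-1)\xi_j=n\,(\lambda',\eta')\,\Pn[\ta\dot{\ta}']\,(\lambda',\eta')'+O^*(n\gamma^3).
\]
The matrix here has bounded norm, and its block $\Pn[f\dot f']$ is $O^*(\gamma)$ by \eqref{eq:white}. So the display is $O^*(n\gamma\|\lambda\|+n\gamma^3)$. By \eqref{eq:d2},
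\[
\dot\Phi=n\zeta'\sigma+O^*\big(\gamma(n\|\zeta\|+K)\big).
\]

\emph{The random determinants.} The matrix inside the trace in \eqref{eq:d3} equals $W_*^{-1}\E[\ta\dot{\ta}']+O^*(\gamma)$ in operator norm. By \eqref{eq:white}, its trace is $O^*(1+K\gamma)$. Next, $\kappa_j=\{1+O^*(\gamma)\}\,n^{-1}\ta_j'W_*^{-1}\ta_j$, and $\ta'W_*^{-1}\ta=1+\mathcal H$ at $\theta_*$. Lemma \ref{lem:event}(b) and \eqref{eq:kappa} now give
\[
(\log\det W)^{\textstyle\cdot}=\E[g\mathcal H]'\sigma+O^*(1+K\gamma).
\]
The matrix $W_0$ has fixed size, and $(\log\det W_0)^{\textstyle\cdot}=O^*(1)$.

\emph{The prior.} By \eqref{eq:d4} and Lemma \ref{lem:event}(b), $v_l=\E h_l+O^*(\gamma)$ and $\dot v_l=\E\dot h_l+\E[gh_l]'\sigma+O^*(\gamma)$, uniformly in $l$. The derivative of the log prior is therefore
\[
\textstyle\sum_l(\log\pi_0)'(\E h_l)\{\E\dot h_l+\E[gh_l]'\sigma\}+O^*(K\gamma).
\]

\emph{The standardization.} We have $-(\log\det T)^{\textstyle\cdot}=\tr\E[\dot h^\circ h^{\circ\prime}]+O^*(K\gamma)$. Moreover $\det\Sigma(\theta)=\det\E[a(X,\theta)a(X,\theta)']$, and $(z',h^{\circ\prime})'$ is a fixed invertible linear transform of $a$. Jacobi's formula gives
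\[
\tr\E[\dot h^\circ h^{\circ\prime}]=\tfrac12\dot\theta'\nabla_\theta\log\det\Sigma(\theta_*)+O(1).
\]

Adding the four contributions and using \eqref{eq:alpha}--\eqref{eq:beta},
\[
(\log F)^{\textstyle\cdot}=(\beta_n-n\zeta)'\sigma+\alpha_n'\dot\theta+O^*\big(1+\gamma(n\|\zeta\|+K)\big).
\]
Finally, $\zeta=\mu-\bar g-\Gamma(\theta-\theta_*)+O^*(\gamma\|\theta-\theta_*\|)$, $\bar g=O^*(n^{-1/2})$ and $1\le\gamma\sqrt n$. This proves (b).
\end{proof}

\section{Proofs for Section \ref{s:sel}}

\subsection{Proof of Theorem \ref{thm:sel}}

Take $2\epsilon\le\delta'$. Suppose that $A\supseteq A_0$ activates $h_l$. For every $\theta$,
\[
r\le|\E h_l(X,\theta_*)|\le|\E h_l(X,\theta)|+C\|\theta-\theta_*\|\le C'\|\E G_A(X,\theta)\|_\infty .
\]
By \eqref{eq:pinsker} and Lemma \ref{lem:event}(b), $m(A)\le\exp(-cB^2K)$ on $\mathcal E_n$, simultaneously for all such $A$. We showed after \eqref{eq:ml} that $m(A_*)\ge\exp(-CK\log n)$ with probability tending to one. Hence $P(\hat A\subseteq A_*)\to1$.

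By \eqref{eq:prof}, $-2\Q^A$ is the quadratic form that defines $R(A)$, with $(\alpha,\beta)$ replaced by
\[
\big(\alpha_n/\sqrt n,\ \beta_n/\sqrt n+\sqrt n\,\bar g\big)=(K/\sqrt n)\{(\alpha,\beta)+o(1)\}+O_p(1).
\]
Since $1+K/\sqrt n=o(\log n+K^2/n)$, equation \eqref{eq:ml} yields \eqref{eq:bf}. For $A\ne A_*$, the main term of \eqref{eq:bf} is at least $(q-|A|)(\log n-\Lambda K^2/n)$, with equality for a set that attains $\Lambda$. There are finitely many subsets of $A_*$, so both limits follow.\qed

\subsection{Proof of Lemma \ref{lem:rate}}

Let $\chi(\lambda)=\log\E\exp\{\lambda'(G-\E G)\}$, which equals $\KL(P\|Q_\lambda)$ where it is finite. Let $\chi_n$ be its empirical version. Then $\ell_n(V)=\exp\{-n\chi_n(\lambda)\}$ for $V=\bar G+\nabla\chi_n(\lambda)$. Three facts hold almost surely.

First, the strong law and convexity give $\chi_n\to\chi$ and $\nabla\chi_n\to\nabla\chi$ locally uniformly on the open set $\{\chi<\infty\}$. Second, $\liminf\chi_n(\lambda_n)\ge\chi(\lambda)$ whenever $\lambda_n\to\lambda$. To see this, restrict the sum of exponentials to $\|G\|\le t$ and let $t\to\infty$. Third, the sublevel sets of $\chi_n$ are bounded uniformly in large $n$. This follows by convexity, because $\chi_n(0)=0$ and $\chi$ is positive on a small sphere around zero.

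Consider a sequence of tilts that satisfy the sample restriction of model $j$ and have bounded $\chi_n$. By these facts it has limit points, they lie in $\{\chi<\infty\}$, and they satisfy the population restriction. Hence $\limsup n^{-1}\log m_\M(j)\le-D_\M(j)$.

Conversely, let $\lambda_\circ$ satisfy the population restriction, and let $V_\circ$ be the mean of $G$ under $Q_{\lambda_\circ}$. Fix a small ball around $\lambda_\circ$. By strict convexity of $\chi$, for large $n$ and all $V$ in a fixed neighborhood of $V_\circ$, the minimizer of $\chi_n(\lambda)-\lambda'(V-\bar G)$ lies in that ball. The neighborhood has positive prior mass. Shrinking the ball gives $\liminf n^{-1}\log m_\M(j)\ge-\chi(\lambda_\circ)$. Now optimize over $\lambda_\circ$.\qed

\subsection{Proof of Theorem \ref{thm:menu}}

We build $X$ from independent blocks, and each coordinate of each $g^j$ depends on one block only. Every $Q_\lambda$ is then a product law, so $D_\M(j)$ is a sum of blockwise costs. A block costs a model nothing if the restrictions of that model on the block are true.

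\emph{A fixed cost $s>0$ for model $j$.} Let $Y$ be uniform on $\{+,-\}$. Give model $j$ the moment function with $\varphi(+)=c$ and $\varphi(-)=-1$, where $c>1$ solves $\frac12\log\{(1+c)^2/(4c)\}=s$. Only one law of $Y$ satisfies this restriction, and the divergence from the uniform law to it is $s$.

\emph{A removable cost $s>0$ for model $j$.} Let $\mathcal U$ be a family of nonempty subsets of $\{1,\dots,J\}\setminus\{j\}$. We construct a block whose cost is near zero if the menu contains some $U\in\mathcal U$, and near $s$ otherwise.

Add to $\{+,-\}$ one rare state for each $U\in\mathcal U$, and one further rare state $*$. Each rare state has probability $\varpi$, and $+,-$ share the rest equally. Extend $\varphi$ by the value $-b$ on the rare states. We first choose $b$ large and then $\varpi$ small, so that $0<\E\varphi\le c$. Let $\sigma_{U,k}$, for $k\in U\in\mathcal U$, be independent random signs, independent of $Y$. Give model $k$ the moment function
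\[
\varphi_{U,k}=1\{Y=U\}-\varpi+\sigma_{U,k}-|U|^{-1}\textstyle\sum_{k'\in U}\sigma_{U,k'} .
\]
It has mean zero, so the block costs model $k$ nothing.

These functions and $\varphi$ have a nonsingular covariance matrix. Indeed, in a constant linear combination the signs force the coefficient of $\varphi_{U,k}$ to be free of $k$. Comparing $Y=+$ with $Y=-$ then removes $\varphi$, and comparing $Y=U$ with $Y=+$ removes the rest.

Suppose that $U\subseteq\M$ for some $U\in\mathcal U$. The sum of $\varphi_{U,k}$ over $k\in U$ is $|U|(1\{Y=U\}-\varpi)$. So the tilts include $Q=(1-t)P+tP(\cdot\mid Y=U)$ for $0<t<1$. The choice $t=\E\varphi/(\E\varphi+b)$ gives $\E^Q\varphi=0$ and
\[
\KL(P\|Q)\le-\log(1-t)\le c/b .
\]
The same mixture with the state $*$ shows that some law satisfies the restriction at cost at most $c/b$, whatever $\mathcal U$ may be.

Suppose instead that $\M$ contains no $U\in\mathcal U$, and let $\varpi\to0$. At $\varpi=0$ the functions in the grand model still have a nonsingular covariance matrix, because for each $U$ at least one $\varphi_{U,k}$ is absent. The function $\chi$ of the previous proof and its gradient converge locally uniformly to their values at $\varpi=0$, so its sublevel sets stay bounded. Tilting by $\varphi$ alone gives a cost that tends to $s$. Any limit of optimal tilts satisfies the restriction in the two-point problem, and so costs at least $s$ by the data processing inequality. The cost therefore tends to $s$.

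\emph{Assembly.} Fix $j$. Let $t_0<\dots<t_m$ be the distinct values among $\underline s(j)$ and the $s_\M(j)$. Then $t_0=\underline s(j)$ and $t_m=s_{\{j\}}(j)$. Use one fixed cost $t_0$. For $1\le i\le m$, use a removable cost $t_i-t_{i-1}$ with
\[
\mathcal U_i=\{U\not\ni j:\ s_{U\cup\{j\}}(j)<t_i\}.
\]
This family excludes the empty set. By monotonicity, a menu $\M\ni j$ contains a member of $\mathcal U_i$ exactly when $s_\M(j)<t_i$. The costs that remain thus sum to $s_\M(j)$, up to an arbitrarily small error.

Data processing on the fixed-cost block gives $\underline D(j)\ge t_0>0$, so the model is misspecified. A product of the laws constructed above shows that $\underline D(j)$ exceeds $t_0$ by at most the sum of the terms $c/b$. Carrying out the construction for every $j$ proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:rank}}

Let $k_\M(j)$ be the chosen rank of $j$ in $\M$, with one the best, and let $k(j)$ be its rank in the further ranking. Put
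\[
s_\M(j)=2(J+1-|\M|)+k_\M(j)/J,\qquad\underline s(j)=k(j)/J .
\]
These numbers satisfy the inequalities in \eqref{eq:mono}. Apply Theorem \ref{thm:menu} with $\varepsilon<1/(2J)$, and then Lemma \ref{lem:rate}.\qed

\subsection{Proof of Corollary \ref{cor:fix}}

Let $A_0\subseteq A\subseteq A_*$. The derivation of \eqref{eq:ml} applies with $g_A$ in place of $g$ and with no block $h$. There is then no integral over $\eta$, and $K$ is read as one in the bounds. Since $\log\ell_n^A(\theta_*)=O_p(1)$ by Lemma \ref{lem:rep}(a), we obtain
\[
\log\tilde m(A)=\tfrac12(|A|-p)\log n+O_p(1).
\]
Among these sets $A_*$ wins, and $\tilde m(A_*)\to\infty$ in probability. For every other $A$, Pinsker's inequality applies to $\ell_n^A$ as in the proof of Theorem \ref{thm:sel}. It gives $\tilde m(A)\le n^{d/2}\exp(-cB^2K)\to0$, simultaneously on $\mathcal E_n$.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
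\item Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. \emph{Econometrica} 67, 543--564.
\item Chang, J., Z. Shi and J. Zhang (2023). Culling the herd of moments with penalized empirical likelihood. \emph{J. Bus. Econom. Statist.} 41, 791--805.
\item Chib, S., M. Shin and A. Simoni (2018). Bayesian estimation and comparison of moment condition models. \emph{J. Amer. Statist. Assoc.} 113, 1656--1668. arXiv:1606.02931.
\item Chib, S., M. Shin and A. Simoni (2022). Bayesian estimation and comparison of conditional moment models. \emph{J. R. Stat. Soc. B} 84, 740--764.
\item Chib, S., M. Shin and A. Simoni (2026). Testing for endogeneity: a moment-based Bayesian approach. arXiv:2603.07780.
\item Cox, D. R. and N. Reid (1987). Parameter orthogonality and approximate conditional inference. \emph{J. R. Stat. Soc. B} 49, 1--39.
\item Diaconis, P. and D. Ylvisaker (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 269--281.
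\item Hall, A. R. and D. Pelletier (2011). Nonnested testing in models estimated via generalized method of moments. \emph{Econometric Theory} 27, 443--456.
\item Hong, H., B. Preston and M. Shum (2003). Generalized empirical likelihood-based model selection criteria for moment condition models. \emph{Econometric Theory} 19, 923--943.
\item Ito, M., A. Saito and T. Nishizeki (1989). Secret sharing scheme realizing general access structure. \emph{Electron. Commun. Japan III} 72(9), 56--64.
\item Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.
\item Lazar, N. A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.
\item Liao, Z. (2013). Adaptive GMM shrinkage estimation with consistent moment selection. \emph{Econometric Theory} 29, 857--904.
\item McAlinn, K. and K. Takanashi (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.
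\item Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.
\item Saari, D. G. (1989). A dictionary for voting paradoxes. \emph{J. Econom. Theory} 48, 443--475.
\item S\'aenz, M. and P. Sur (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
\item Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. \emph{Biometrika} 90, 533--549.
\item Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.
\item Shun, Z. and P. McCullagh (1995). Laplace approximation of high dimensional integrals. \emph{J. R. Stat. Soc. B} 57, 749--760.
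\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\item Tang, Y. and N. Reid (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Zwiernik, P. and J. Q. Smith (2012). The dependence of routine Bayesian model selection methods on irrelevant alternatives. arXiv:1208.3553.
\end{list}

\end{document}
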